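# Asymptotically sharp error bounds for the warm-started recursive calculation of dominant singular subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, in exact arithmetic, the one-pass recursion that appends the columns of an $m\times n$ matrix ($m\ge n$) to a rank $k$ factorization and deletes the smallest singular value after each column. Chahlaoui, Gallivan, and Van Dooren bounded its error by means of the norm of the deleted part, which the recursion does not provide. We show that if the smallest singular value of the first $k$ columns exceeds $\sigma_{k+1}$, then the errors in the right subspace, the left subspace, and the singular values are of order two, three, and four in $\sigma_{k+1}$. The earlier orders were one, two, and two. The new bounds use only the singular values of the matrix and of its first $k$ columns, and hold for any order of the remaining columns. The number of columns enters through a factor asymptotic to $(\ln n)/2\pi$. For each fixed $k$ we construct matrices that attain the bounds, constant included, as $n\to\infty$. We also give an a posteriori bound that is never weaker than the original one and, under the same starting condition, an explicit linear rate for repeated passes.

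**Key words.** incremental singular value decomposition, dominant subspace, triangular truncation, worst-case error

**AMS subject classifications.** 15A18, 15A42, 65F15

## 1. Introduction

Model reduction, image compression, and text retrieval all lead to tall matrices $A\in\mathbb R^{m\times n}$ whose columns arrive one at a time and cannot all be stored. A standard way to approximate the $k$ dominant singular triplets of such a matrix is to keep a rank $k$ factorization, append each new column, and drop the smallest of the resulting $k+1$ singular values. Chahlaoui, Gallivan, and Van Dooren [5] implemented this recursion in about $8mnk$ operations; see also [2, 4].

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and let $\hat\sigma_1\ge\dots\ge\hat\sigma_k$ be the computed ones. Let $\theta$ and $\phi$ be the largest angles between the exact and computed left and right subspaces, and let $\mu$ be the 2-norm of the matrix of all deleted columns. The main accuracy result of [5], its Theorem 4.2, is

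$$
\tan\theta\le\frac{\mu^2}{\hat\sigma_k^2-2\mu^2}\ \text{ if }\mu<\frac{\hat\sigma_k}{\sqrt3},\qquad
\tan\phi\le\frac{\mu\sigma_1}{\hat\sigma_k^2-\mu^2}\ \text{ if }\mu<\frac{7\hat\sigma_k^2}{16\sigma_1}.
\tag{1.1}
$$

It is accompanied by the bound $\sigma_j^2-\hat\sigma_j^2\le\mu^2$. The number $\mu$ is not computed. It is replaced in [5] by a heuristic estimate, and the rigorous bound available there is $\mu\le\sqrt{n-k}\,\sigma_{k+1}$.

In this paper we remove $\mu$ from the bounds and find the true order of the errors after a good start. Suppose that the singular values $s_1\ge\dots\ge s_k$ of the first $k$ columns satisfy $s_k>\sigma_{k+1}$. A special case of our main result, Theorem 4.1, is

$$
\sin\phi\le\frac{\eta}{\sqrt{\sigma_k^2-\sigma_{k+1}^2}},\qquad
\tan\theta\le\frac{\sigma_{k+1}}{\sigma_k}\tan\phi,\qquad
\mu^2\le\sigma_{k+1}^2+\eta^2,
\tag{1.2}
$$

where

$$
\eta^2=(1+c_n^2)(\sigma_{k+1}^2-\sigma_n^2)^2\sum_{j=1}^k\left(\frac1{s_j^2-\sigma_{k+1}^2}-\frac1{\sigma_j^2-\sigma_{k+1}^2}\right),
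\qquad c_n=\frac12+\frac{\ln n}{2\pi}.
$$

Note that $c_n<2.7$ for $n\le10^6$. Both angles gain one order in $\sigma_{k+1}$ over (1.1), and the singular values gain two. No large gap is assumed. For fixed $k$ and $n\to\infty$, neither the constant $1/2\pi$ nor the sum over $j$ can be reduced, even though $\phi$ is a single angle.

Several later papers bear on this question.

- Baker, Gallivan, and Van Dooren [2] interpret the recursion as an eigensolver for $A^TA$ and analyze the convergence of repeated passes. We adopt their point of view.
- The bounds of [7, 10, 17] for incremental methods concern the reconstruction error and are of first order in the discarded values.
- Zha and Simon [15] and Zha and Zhang [16] show that truncated updating is exact when $A^TA$ is a low-rank matrix plus a shift, and [16] studies perturbations of that structure. The factor $\sigma_{k+1}^2-\sigma_n^2$ in $\eta$ measures the departure from it.
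- Without a good start the recursion can fail completely [6]. Frequent Directions [9] avoids this by shrinking singular values, with a guarantee in terms of the Frobenius norm of the tail. For $k=1$ and a large ratio $\sigma_1/\sigma_2$, Price and Xun [13] obtain a first-order spectral guarantee for a randomized variant of Oja's method. These are different algorithms that need no starting condition, and their guarantees are not comparable with ours.

Third-order left accuracy from a good start is also delivered by one step of subspace iteration. What is new here, to our knowledge, is that the unmodified recursion retains it through $n-k$ truncations, and that the worst-case price of these truncations can be found to leading order. Our use of triangular truncation is modeled on Oswald's analysis of the SOR iteration [12]. A related dyadic argument appears in [13].

Section 2 derives the identity on which all our bounds rest, and section 3 recalls the triangular truncation inequality. Section 4 proves the main theorem. Section 5 treats a posteriori bounds and repeated passes. Section 6 discusses sharpness, with the longer proof deferred to the appendix. Round-off is not considered.

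## 2. The recursion as a sequence of projections

Throughout, $m\ge n>k$ and $H=A^TA$. We pad the right factors of [5] with zero rows, so that $V_{(i)}\in\mathbb R^{n\times k}$, and write $\mathcal V_i$ for the range of $V_{(i)}$. The recursion starts from $V_{(k)}=[e_1,\dots,e_k]$ and $AV_{(k)}=Q_{(k)}R_{(k)}$. At step $i>k$ it finds an orthogonal matrix $G_i$ such that

$$
[\,V_{(i-1)}\ \ e_i\,]G_i=[\,V_{(i)}\ \ f_i\,],\qquad
A[\,V_{(i)}\ \ f_i\,]=[\,Q_{(i)}R_{(i)}\ \ \mu_iq_i\,].
$$

Here $[Q_{(i)}\ q_i]$ has orthonormal columns and $\mu_i$ is the smallest singular value of $A[V_{(i-1)}\ e_i]$. Ties may be broken arbitrarily. It follows from this description and from interlacing that

$$
\mathcal V_{i-1}\subset\mathcal V_i\oplus\operatorname{span}f_i,\qquad
f_i^TV_{(i)}=f_i^THV_{(i)}=0,\qquad
f_i^THf_i=\mu_i^2\le\sigma_{k+1}^2.
\tag{2.1}
$$

The singular values $\hat\sigma_j^{(i)}$ of $R_{(i)}$ are nondecreasing in $i$ and bounded by $\sigma_j$.

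We write $Q,R,\hat V,\hat\sigma_j$ for the final quantities, and put $F=[f_{k+1},\dots,f_n]$ and $E=AF$. The matrix $[F\ \hat V]$ is orthogonal, and

$$
A=QR\hat V^T+EF^T,\qquad \mu=\|E\|_2\ge\sigma_{k+1}.
$$

The proof of (1.1) treats $E$ as an arbitrary perturbation. It is not arbitrary, because each deleted column is orthogonal to the columns retained at that step. To use this, we carry a basis through the recursion. Let $\mathcal T(X)$ denote the strictly upper triangular part of $X$.

**Lemma 2.1.** *Let $k\le p\le n$, and let $W_p$ have orthonormal columns lying in $\mathcal V_p$. For $i>p$ put*

$$
y_i=W_p^Tf_i,\qquad W_i=W_{i-1}-f_iy_i^T.
$$

*Let $F_p=[f_{p+1},\dots,f_n]$ and $Y=F_p^TW_p$. Then the following hold.*

1. *The columns of $W_i$ lie in $\mathcal V_i$, and $Y^TY+W_n^TW_n=I$.*
2. *For every real $\tau$,*
$$
W_i^T(H-\tau I)W_i=W_{i-1}^T(H-\tau I)W_{i-1}+(\tau-\mu_i^2)y_iy_i^T.
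$$
3. *For every symmetric $X$, the matrix with rows $f_i^TXW_i$, $i>p$, is $F_p^TXW_n+\mathcal T(F_p^TXF_p)Y$. In particular,*
$$
F_p^THW_n=-\mathcal T(F_p^THF_p)\,Y.
\tag{2.2}
$$

*Proof.* The $f_i$ are orthonormal, so $W_{i-1}^Tf_i=y_i$ and $W_i=(I-f_if_i^T)W_{i-1}$. By (2.1) and induction, the columns of $W_i$ lie in $\mathcal V_i$. The orthogonal splitting $W_p=W_n+F_pY$ completes part 1.

For part 2, expand $W_{i-1}=W_i+f_iy_i^T$; the cross terms vanish by (2.1). Part 3 follows from $W_i=W_n+\sum_{j>i}f_jy_j^T$. For $X=H$ all the rows are zero by (2.1), which gives (2.2). □

## 3. Triangular truncation

It is classical that $\mathcal T$ can increase the 2-norm by a logarithmic factor and no more [1, 11]. We need an explicit constant, which the averaging technique described in [3] provides.

**Lemma 3.1.** *Let $X$ be symmetric, with eigenvalues in an interval of length $\delta$, and partitioned conformally into $\nu\times\nu$ blocks. Its strictly block upper triangular part satisfies $\|\mathcal T(X)\|_2\le c_\nu\delta$, where $c_\nu=\frac12+\frac{\ln\nu}{2\pi}$.*

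*Proof.* Adding a multiple of $I$ does not change $\mathcal T(X)$, so we may assume $\|X\|_2\le\delta/2$. For $j=1,\dots,\nu$ put

$$
\alpha_j=\frac{(2j-1)\pi}{\nu},\qquad
h_j=\frac1\nu\sum_{d=1}^\nu e^{-\mathrm i\alpha_jd},\qquad
|h_j|=\frac1{\nu\sin(\alpha_j/2)}.
$$

By discrete Fourier inversion, $\sum_jh_je^{\mathrm i\alpha_jd}=1$ for $1\le d\le\nu$. Since $e^{\mathrm i\alpha_j\nu}=-1$, the same sum equals $-1$ for $-\nu<d\le0$. With the unitary matrices $D_j=\operatorname{diag}(e^{\mathrm i\alpha_jt}I)_{t=1}^\nu$ we therefore have

$$
\mathcal T(X)=\tfrac12X+\tfrac12\sum_jh_jD_j^*XD_j.
$$

The identities $2\csc x=\cot(x/2)+\tan(x/2)$ and $\alpha_{\nu+1-j}=2\pi-\alpha_j$ give

$$
\sum_j|h_j|=\frac1\nu\sum_{j=1}^\nu\cot\frac{(2j-1)\pi}{4\nu}\le1+\frac2\pi\ln\nu.
$$

The last inequality is the standard bound for the Lebesgue constant of the Chebyshev nodes [14, Theorem 1.2]. Hence $\|\mathcal T(X)\|_2\le\frac\delta4\bigl(2+\frac2\pi\ln\nu\bigr)$. □

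## 4. Accuracy bounds

We allow the number $r$ of wanted singular triplets to be smaller than $k$. We also allow the starting condition to be met only at some later step $p$. Let $U$ and $V=[v_1,\dots,v_r]$ contain the first $r$ left and right singular vectors of $A$, and define

$$
\sin\theta=\|(I-QQ^T)U\|_2,\qquad \sin\phi=\|(I-\hat V\hat V^T)V\|_2.
$$

For $r=k$ these are the angles in (1.1).

**Theorem 4.1.** *Let $1\le r\le k\le p\le n$, and assume $\hat\sigma_r^{(p)}>\sigma_{r+1}$. Put $\Delta=\sigma_{r+1}^2-\sigma_n^2$, $\Gamma=\sigma_r^2-\sigma_{r+1}^2$, and*

$$
\Psi_p=\sum_{j=1}^r\left(\frac1{(\hat\sigma_j^{(p)})^2-\sigma_{r+1}^2}-\frac1{\sigma_j^2-\sigma_{r+1}^2}\right),\qquad
\eta^2=\sum_{i=k+1}^p(\mu_i^2-\sigma_n^2)+(1+c_n^2)\Delta^2\Psi_p.
$$

*Then*

$$
\sum_{j=1}^r(\sigma_j^2-\sigma_{r+1}^2)\,\|(I-\hat V\hat V^T)v_j\|_2^2\le\eta^2.
\tag{4.1}
$$

*Moreover, $\phi<\pi/2$ and*

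$$
\sin\phi\le\frac\eta{\sqrt\Gamma},\qquad \tan\theta\le\frac{\sigma_{r+1}}{\sigma_r}\tan\phi,
\tag{4.2}
$$

$$
\mu^2\le\sigma_{r+1}^2+\eta^2,\qquad
\sum_{j=1}^r(\sigma_j^2-\hat\sigma_j^2)\le\Bigl(1+\frac\Delta\Gamma\Bigr)\eta^2.
\tag{4.3}
$$

*Proof.* Put $\tau=\sigma_{r+1}^2$, $\Lambda=\operatorname{diag}(\sigma_j^2-\tau)_{j\le r}\succ0$, and $S=V\Lambda^{1/2}$. Then

$$
H-\tau I=SS^T-N,\qquad 0\preceq N\preceq\Delta(I-VV^T).
\tag{4.4}
$$

With $\xi_i=S^Tf_i$, the left side of (4.1) is $\|F^TS\|_F^2=\sum_{i>k}\|\xi_i\|_2^2$. For $i\le p$ we use

$$
\|\xi_i\|_2^2=\mu_i^2-\tau+f_i^TNf_i\le\mu_i^2-\sigma_n^2.
$$

For the later steps, apply Lemma 2.1 with $W_p$ formed by the $r$ leading right singular vectors of $Q_{(p)}R_{(p)}V_{(p)}^T$. Then

$$
P=W_p^T(H-\tau I)W_p=\operatorname{diag}\bigl((\hat\sigma_j^{(p)})^2-\tau\bigr)_{j\le r}\succ0.
$$

Consider the $r\times r$ matrices $M_i=S^TW_i$. Since $\mu_i^2\le\tau$ and $N\succeq0$, part 2 of the lemma yields

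$$
M_i^TM_i\succeq W_i^T(H-\tau I)W_i\succeq P,\qquad p\le i\le n.
\tag{4.5}
$$

In particular, $M_i$ is invertible. The relation $W_i^T(H-\tau I)f_i=0$ reads $M_i^T\xi_i=b_i$, where $b_i=W_i^TNf_i$. Consequently,

$$
\|\xi_i\|_2^2=b_i^T(M_i^TM_i)^{-1}b_i\le b_i^TP^{-1}b_i.
$$

The right side involves only the tail matrix $N$ and a weight that is the same at every step. By part 3 of the lemma and $NV=0$, the matrix with rows $b_i^T$ is

$$
B=F_p^TN(I-VV^T)W_n+\mathcal T(F_p^TNF_p)Y.
$$

Lemma 3.1 and the Cauchy–Schwarz inequality now give

$$
\begin{aligned}
\sum_{i>p}\|\xi_i\|_2^2\le\|BP^{-1/2}\|_F^2
&\le(1+c_n^2)\Delta^2\Bigl(\|(I-VV^T)W_nP^{-1/2}\|_F^2+\|YP^{-1/2}\|_F^2\Bigr)\\
&=(1+c_n^2)\Delta^2\Bigl(\operatorname{tr}P^{-1}-\|\Lambda^{-1/2}M_nP^{-1/2}\|_F^2\Bigr),
\end{aligned}
$$

where the last line uses $Y^TY+W_n^TW_n=I$. By (4.5), all singular values of the square matrix $M_nP^{-1/2}$ are at least 1. The subtracted term is therefore at least $\operatorname{tr}\Lambda^{-1}$. Since $\operatorname{tr}P^{-1}-\operatorname{tr}\Lambda^{-1}=\Psi_p$, this proves (4.1).

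The bound on $\sin\phi$ follows from $\|F^TV\|_F^2\le\eta^2/\Gamma$. Invertibility of $M_n$ shows that $\hat V^TV$ has rank $r$, so $\phi<\pi/2$.

Let $\mathcal W\subset\mathcal V_n$ be the range of $\hat V\hat V^TV$. Write the singular value decomposition as $A=U\Sigma_1V^T+U_2\Sigma_2V_2^T$. Then $\mathcal W$ is the range of $V+V_2K$ for some $K$ with $\|K\|_2=\tan\phi$. Its image under $A$ lies in the range of $Q$ and is the range of $U+U_2\Sigma_2K\Sigma_1^{-1}$. This gives the bound on $\tan\theta$.

The bound on $\mu$ follows from $F^THF\preceq\tau I+F^TSS^TF$. Finally, let $\Pi$ be the orthogonal projector onto $\mathcal W$, so that $\Pi V=\hat V\hat V^TV$. Ky Fan's maximum principle and (4.4) give

$$
\sum_{j\le r}\hat\sigma_j^2\ge\operatorname{tr}(\Pi H)=\sum_{j\le r}\sigma_j^2-\|F^TS\|_F^2-\operatorname{tr}(\Pi N).
$$

Here $\operatorname{tr}(\Pi N)\le\Delta(r-\|\Pi V\|_F^2)=\Delta\|F^TV\|_F^2\le\Delta\eta^2/\Gamma$, which completes (4.3). □

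**Remark 4.1.** Let $A=A_0+\epsilon A_1$, where $A_0$ has rank $k$ and its first $k$ columns are independent. Taking $r=p=k$ gives, as $\epsilon\to0$,

$$
\phi=O(\epsilon^2),\qquad \theta=O(\epsilon^3),\qquad \sigma_j-\hat\sigma_j=O(\epsilon^4).
$$

For $p>k$, the first sum in $\eta^2$ is generally of order $\sigma_{r+1}^2$. The gain is then that this sum stops at $p$ rather than at $n$.

**Remark 4.2.** Suppose the columns are processed in $\nu$ blocks, the first being $A(:,1\!:\!p)$ with $p\ge k$, and each block is followed by an exact truncation to rank $k$. Then $\hat\sigma_j^{(p)}=\sigma_j(A(:,1\!:\!p))$. If $\hat\sigma_r^{(p)}>\sigma_{r+1}$, the conclusions hold with $\eta^2=(1+c_\nu^2)\Delta^2\Psi_p$.

To see this, replace each $f_i$ in Lemma 2.1 and in the proof by the block of right vectors deleted at that step. The first deleted block is orthogonal to both $W_p$ and $HW_p$. It can therefore be included in $F_p$, with zero rows in $Y$, and no separate sum is needed for it.

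## 5. A posteriori bounds and repeated passes

In this section $r=k$. We first bound the angles in terms of $\mu$, as in (1.1). The relevant quantity is $\beta=\|Q^TE\|_2$, the norm of the block called $A_{1,2}$ in [5]. Bounds of the form (5.1) below are familiar for URV decompositions [8]. The new part is (5.2).

**Theorem 5.1.** *Assume $\hat\sigma_k>\sigma_{k+1}$, which holds in particular if $\mu<\hat\sigma_k$. Then*

$$
\tan\phi\le\frac{\hat\sigma_k\,\beta}{\hat\sigma_k^2-\sigma_{k+1}^2},\qquad
\tan\theta\le\frac{\sigma_{k+1}\,\beta}{\hat\sigma_k^2-\sigma_{k+1}^2}.
\tag{5.1}
$$

*We always have $\beta\le\mu$. For every $p\ge k$ such that $Z=\hat V^TV_{(p)}$ is invertible, we also have*

$$
\beta^2\le\sum_{i=k+1}^p\mu_i^2+c_n^2(\mu^2-\sigma_n^2)^2\omega_p^2,\qquad
\omega_p^2=\bigl\|R^{-T}\bigl((ZZ^T)^{-1}-I\bigr)R^{-1}\bigr\|_2.
\tag{5.2}
$$

*If $\hat\sigma_k^{(p)}>\hat\mu=\max_i\mu_i$, then $Z$ is invertible and $\omega_p^2\le1/((\hat\sigma_k^{(p)})^2-\hat\mu^2)$.*

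*Proof.* Theorem 4.1 with $p=n$ shows that $\phi<\pi/2$ and that the second bound in (5.1) follows from the first. Suppose $\phi>0$, and let $\hat v\in\mathcal V_n$ and $v\in\operatorname{range}V$ be principal unit vectors for this angle. There are unit vectors $w\perp\operatorname{range}V$ and $f\perp\mathcal V_n$ with

$$
\hat v=\cos\phi\,v+\sin\phi\,w,\qquad w=\sin\phi\,\hat v-\cos\phi\,f.
$$

Put $x=\|A\hat v\|_2\ge\hat\sigma_k$. Evaluating $\hat v^THw$ from each of these relations gives

$$
x^2\sin\phi-\hat v^THf\cos\phi=w^THw\,\sin\phi\le\sigma_{k+1}^2\sin\phi.
$$

Since $|\hat v^THf|\le x\beta$, we obtain $\tan\phi\le x\beta/(x^2-\sigma_{k+1}^2)$. The right side is nonincreasing in $x$, which proves (5.1).

Now apply Lemma 2.1 with $W_p=V_{(p)}$. Then $W_n=\hat VZ$, $AW_n=QRZ$, and $Y^TY=I-Z^TZ$. Identity (2.2) becomes

$$
(AF_p)^TQ=-\mathcal T(F_p^THF_p)\,YZ^{-1}R^{-1},\qquad \|YZ^{-1}R^{-1}\|_2=\omega_p.
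$$

The eigenvalues of $F_p^THF_p$ lie in $[\sigma_n^2,\mu^2]$, so Lemma 3.1 applies. The remaining rows of $E^TQ$ have norms at most $\mu_{k+1},\dots,\mu_p$. This proves (5.2).

For the last claim, part 2 of Lemma 2.1 with $\tau=0$ gives, for every $z$,

$$
\|RZz\|_2^2\ge\bigl((\hat\sigma_k^{(p)})^2-\hat\mu^2\bigr)\|z\|_2^2\ge\bigl((\hat\sigma_k^{(p)})^2-\hat\mu^2\bigr)\|Yz\|_2^2.\qquad\square
$$

Using only $\beta\le\mu$ and $\sigma_{k+1}\le\mu$ in (5.1) already implies both bounds in (1.1). With $p=k$, inequality (5.2) gains an order, and it contains no sum over the $k$ singular values.

The number $\omega_p$ comes from $k\times k$ matrices available from the recursion. If $\|E\|_F=(\sum_i\mu_i^2)^{1/2}<\hat\sigma_k$, we may replace $\mu$ and $\sigma_{k+1}$ by $\|E\|_F$, and $\sigma_n$ by zero. This yields a rigorous bound made up entirely of computed quantities.

Identity (2.2) also shows that a pass reduces the error measure $\Psi$ by a definite factor, however small the gap is.

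**Theorem 5.2.** *Assume $\hat\sigma_k^{(k)}>\sigma_{k+1}$, and define $\Psi_k$, $\Psi_n$, and $\Gamma$ as in Theorem 4.1 with $r=k$. Then*

$$
\Psi_n\le\frac{\kappa}{1+\kappa}\,\Psi_k,\qquad
\kappa=\frac{c_n^2(\mu^2-\sigma_n^2)^2}{(\hat\sigma_k^2-\sigma_{k+1}^2)\,\Gamma}.
$$

*Proof.* Put $G=H-\sigma_{k+1}^2I$ and $D=\hat V^TG\hat V\succ0$. The matrix $G$ has exactly $k$ positive eigenvalues, so the inertia formula for Schur complements gives $G\preceq G\hat VD^{-1}\hat V^TG$. Summing the $k$ largest eigenvalues on each side, we obtain a trace form of Temple's inequality:

$$
\sum_{j\le k}(\sigma_j^2-\hat\sigma_j^2)\le\|F^TH\hat VD^{-1/2}\|_F^2.
$$

Apply Lemma 2.1 with $W_k=V_{(k)}$. Write $W_n=\hat VZ$ and $P_i=W_i^TGW_i$. Then $P_n=Z^TDZ\succeq P_k\succ0$, so $D^{-1}=ZP_n^{-1}Z^T$. By (2.2) and Lemma 3.1,

$$
\|F^TH\hat VD^{-1/2}\|_F^2=\|F^THW_nP_n^{-1/2}\|_F^2\le c_n^2(\mu^2-\sigma_n^2)^2\operatorname{tr}(P_n^{-1}Y^TY).
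$$

Since $Y^TY=I-Z^TZ$, the last trace equals $\operatorname{tr}P_n^{-1}-\operatorname{tr}D^{-1}$, which is at most $\Psi_k-\Psi_n$. On the other hand,

$$
(\hat\sigma_k^2-\sigma_{k+1}^2)\,\Gamma\,\Psi_n\le\sum_{j\le k}(\sigma_j^2-\hat\sigma_j^2).
$$

Hence $\Psi_n\le\kappa(\Psi_k-\Psi_n)$. □

**Remark 5.1.** The multipass method of [2] restarts the recursion on $A[\hat V\ \hat V_\perp]$, where $\hat V_\perp$ is an orthogonal completion. Once $\hat\sigma_k>\sigma_{k+1}$, Theorem 5.2 applies to every later pass, for any choice of completion. Since $\mu\le\sigma_1$ and $\hat\sigma_k$ does not decrease, $\kappa$ stays bounded and $\Psi$ tends to zero linearly. By (4.3), $\kappa$ then tends to $(c_n\Delta/\Gamma)^2$.

## 6. Sharpness of the bounds

The starting condition cannot be dropped, as an example of the kind discussed in [6] shows. Take $k=1$, $n\ge3$, a first column $e_1$, and $n-1$ further columns equal to $0.9e_2$. Then $\hat\sigma_1^{(i)}=\sigma_2=1$ at every step and $\theta=\phi=\pi/2$, although $\sigma_1=0.9\sqrt{n-1}$.

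The orders in Remark 4.1 are attained already for $k=1$ and

$$
A=\begin{bmatrix}1&0&1\\0&\epsilon&\epsilon\\0&0&0\end{bmatrix}.
$$

The recursion deletes the second column and returns the dominant triplet of the other two. Expanding in $\epsilon$ gives

$$
\phi\sim\epsilon^2/\sqrt8,\qquad \theta\sim\epsilon^3/4,\qquad \sigma_1^2-\hat\sigma_1^2\sim\epsilon^4/4.
$$

These orders are also consistent with Table 2 of [5]. There $\sigma_{k+1}^4\approx1.5\cdot10^{-6}$, and the singular value errors are about $10^{-7}$, whereas the second-order estimates are about $3\cdot10^{-4}$.

The next theorem, proved in the appendix, settles the dependence on $n$ and on the initial singular values.

**Theorem 6.1.** *Fix $k\ge1$ and numbers $0\le\underline\sigma<\overline\sigma<s_k\le\dots\le s_1$. Put $\Delta=\overline\sigma^2-\underline\sigma^2$ and*

$$
\eta_n^*=\frac{\Delta\ln n}{2\pi}\Bigl(\sum_{j=1}^k\frac1{s_j^2-\overline\sigma^2}\Bigr)^{1/2}.
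$$

*Let $\Gamma_n$ be any sequence with $\liminf\Gamma_n/(\eta_n^*)^2>1$. For all large $n$ there is an $n\times n$ matrix $A$, on which the recursion meets no ties, such that*

$$
\sigma_{k+1}=\overline\sigma,\qquad \sigma_n=\underline\sigma,\qquad
|\sigma_j^2-\overline\sigma^2-\Gamma_n|\le\Delta,\qquad \hat\sigma_j^{(k)}\to s_j\qquad(j\le k).
$$

*For these matrices, with $r=p=k$ in Theorem 4.1, we have $\eta\sim\eta_n^*$ and*

$$
\sin\phi\sim\frac\eta{\sqrt\Gamma},\qquad
\tan\theta\sim\frac{\sigma_{k+1}}{\sigma_k}\tan\phi,\qquad
\mu^2-\sigma_{k+1}^2\sim\eta^2,\qquad
\sigma_k^2-\hat\sigma_k^2\sim\eta^2.
$$

Thus the four inequalities in (4.2) and (4.3) become equalities simultaneously in the limit. The errors allowed by the $k$ initial singular values all accumulate in one direction, which is why a sum over $j$ governs the largest angle.

## 7. Conclusions

We have reanalyzed the recursion of [5] in exact arithmetic, without changing the algorithm. The results are as follows.

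- If the first $k$ columns have all singular values above $\sigma_{k+1}$, the right angle, left angle, and singular value errors have orders two, three, and four in $\sigma_{k+1}$. If the threshold is passed later, the earlier steps contribute one explicit additional sum.
- For fixed $k$ and $n\to\infty$, the bounds for a good start are attained, including the factor $(\ln n)/2\pi$.
- The a posteriori bound of Theorem 5.1 implies (1.1), and repeated passes converge at an explicit linear rate once $\hat\sigma_k>\sigma_{k+1}$.

We have not determined the worst case when $k$ grows with $n$.

## Appendix. Proof of Theorem 6.1

We scale so that $\Delta=1$, and put $\tau=\overline\sigma^2\ge1$ and $g_j=s_j^2-\tau$. All asymptotic estimates are uniform in the step index $t$. The plan is to prescribe the matrices $N$ and $Y$ of section 4 and to recover $A$ from them. We first construct a projector on which triangular truncation acts almost as a large multiple of a quarter turn.

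**Lemma A.1.** *Let $u=L^{-1/2}(1,0,1,0,\dots)^T$ and $u'=L^{-1/2}(0,1,0,1,\dots)^T$ in $\mathbb R^{2L}$. There are orthogonal projectors $N_L$, with rank and nullity tending to infinity, and numbers $\ell\sim(\ln L)/2\pi$, with the following properties as $L\to\infty$.*

1. *$N_Lu=N_Lu'=0$, and the diagonal entries of $N_L$ are $o(1)$.*
2. *$\|N_Lx\|_2=o(1)$, uniformly over all $x$ obtained from $u$ or $u'$ by zeroing leading entries.*
3. *$\mathcal T(N_L)u=\ell u'+o(1)$ and $\mathcal T(N_L)u'=-\ell u+o(1)$ in the 2-norm.*

*Proof.* Put $\zeta_j=e^{-2\pi\mathrm ij/L}$ and $\chi_j=L^{-1/2}(\zeta_j^t)_{t=1}^L$. Let $J$ be the set of integers in $[\ln L,\,L/\ln L]$, and let $K=\sum_{j\in J}\chi_j\chi_j^*$. This projector annihilates $\chi_0$, and its diagonal entries are at most $1/\ln L$.

Let $\chi_0^{>t}$ be $\chi_0$ with its first $t$ entries zeroed. For $j\in J$, summing a geometric series gives

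$$
\chi_j^*\chi_0^{>t}=d_j(\zeta_j^{-t}-1),\qquad
d_j=\frac1{L(\zeta_j-1)}=\frac{-1+\mathrm i\cot(\pi j/L)}{2L}.
$$

For large $L$ we have $|d_j|\le1/(4j)$. Hence $\sum_{j\in J}|d_j|^2=o(1)$ and $\|K\chi_0^{>t}\|_2=o(1)$. Entry $t$ of $\mathcal T(K)\chi_0$ is entry $t$ of $K\chi_0^{>t}$, so

$$
\mathcal T(K)\chi_0=\Bigl(\sum_{j\in J}d_j\Bigr)\chi_0-\sum_{j\in J}d_j\chi_j=\mathrm i\ell\chi_0+o(1),\qquad
\ell=\frac1{2L}\sum_{j\in J}\cot\frac{\pi j}L\sim\frac{\ln L}{2\pi}.
$$

Identify $\mathbb C^L$ with $\mathbb R^{2L}$ by interleaving real and imaginary parts, and let $N_L$ be the real form of $K$. Then $\chi_0$ and $\mathrm i\chi_0$ become $u$ and $u'$. The $2\times2$ diagonal blocks of $N_L$ are multiples of the identity, so $\mathcal T(N_L)$ is the real form of $\mathcal T(K)$. All three claims follow. □

**The matrices $N$ and $Y$.** Put $T=n-k$, $L=\lfloor T/(4k-2)\rfloor$, and $\epsilon^2=\pi/(2\ell)$. Note that $\ell\sim(\ln n)/2\pi$. Let $N\in\mathbb R^{T\times T}$ be block diagonal, with a leading zero block (possibly empty) followed by $2k-1$ copies of $N_L$.

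The matrix $Y\in\mathbb R^{T\times k}$ is zero on the leading block. On the other blocks, *listed from last to first*, it equals

$$
X_1,\ X_1',\ X_2,\ \dots,\ X_{k-1}',\ X_k,\qquad
X_j=g_j^{-1/2}ue_j^T,\quad X_j'=\epsilon(ue_j^T+u'e_{j+1}^T).
$$

Let $y_t^T$ and $b_t^T$ be the rows of $Y$ and of $B=\mathcal T(N)Y$. Let $Y_t$ be $Y$ with its first $t$ rows zeroed, so that $b_t$ is column $t$ of $Y_t^TN$. By Lemma A.1,

$$
Y^TY=\operatorname{diag}(1/g_j)+o(1),\qquad N_{tt}=o(1),\qquad Y_t^TNY_t=o(1).
\tag{A.1}
$$

**A backward recursion.** Starting from $M_T=I_k$, define

$$
\xi_t=M_t^{-T}b_t,\qquad M_{t-1}=M_t+\xi_ty_t^T,\qquad P_t=M_t^TM_t-Y_t^TNY_t.
$$

Suppose $P_t\succ0$. Then $M_t$ is invertible and $\|NY_tM_t^{-1}\|_2\le1$. Because $N$ is a projector, this implies $\|\xi_t\|_2^2\le N_{tt}$. Expanding the definitions gives

$$
P_{t-1}=P_t-(N_{tt}-\|\xi_t\|_2^2)\,y_ty_t^T.
$$

For large $n$, induction therefore shows that the recursion is well defined and that

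$$
I-(\max_sN_{ss})Y^TY\preceq P_t\preceq I.
$$

Together with (A.1), this yields

$$
P_t=I+o(1),\qquad M_t^TM_t=I+o(1),\qquad \|\xi_t\|_2^2\le N_{tt}.
\tag{A.2}
$$

Let $\Xi$ be the matrix with rows $\xi_t^T$. We follow the recursion through each type of block, writing $M_*$ for the value of $M_t$ on entering the block.

*A block $X_j$.* Here $y_t$ and $b_t$ are multiples of $e_j$. Let $z$ be the unit vector along $M_*^{-T}e_j$. By (A.2), $z=M_*e_j+o(1)$. Inductively, $M_t=M_*+\delta_tze_j^T$ for scalars $\delta_t$. Indeed, this form implies $M_t^Tz=m_te_j$ for a scalar $m_t$, so that $\xi_t=B_{tj}z/m_t$ is a multiple of $z$.

By (A.2), $|m_t|=1+o(1)$. The number $m_t$ is initially positive and changes by at most $\|\xi_t\|_2\|y_t\|_2=o(1)$ per step. Hence $m_t=1+o(1)$ and $\delta_t=o(1)$ throughout the block. Thus the block changes $M_*$ by $o(1)$. By Lemma A.1, its rows of $\Xi$ are

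$$
g_j^{-1/2}\ell\,u'(M_*e_j)^T+o(\ell)
\tag{A.3}
$$

in the Frobenius norm.

*A block $X_j'$.* Its rows of $B$ are $\epsilon\ell(u'e_j^T-ue_{j+1}^T)+o(\epsilon)$. Its rows of $\Xi$ therefore have Frobenius norm $O(\epsilon\ell)=O(\sqrt\ell)$. We can write

$$
M_{t-1}=M_t\bigl(I+(M_t^TM_t)^{-1}b_ty_t^T\bigr)=M_t(I+K_t+O_t),
$$

where $K_t=\frac\pi{2L}e_je_{j+1}^T$ at even positions of the block and $K_t=-\frac\pi{2L}e_{j+1}e_j^T$ at odd positions. By (A.2) and the Cauchy–Schwarz inequality, the remainders satisfy

$$
\sum_t\|O_t\|_2=o(\epsilon^2\ell)+o(\epsilon^2)=o(1).
$$

Since $\sum_t\|K_t\|_2=\pi$, dropping the $O_t$ changes the product of the $2L$ factors by $o(1)$. The remaining product tends to $\exp\bigl(\frac\pi2(e_je_{j+1}^T-e_{j+1}e_j^T)\bigr)$, a rotation that maps $e_{j+1}$ to $e_j$. On leaving the block, column $j+1$ of $M_t$ is thus $M_*e_j+o(1)$.

Starting from $M_T=I$, we conclude that $M_*e_j=e_1+o(1)$ on entering each block $X_j$. By (A.3), $\Xi=\ell\,xe_1^T+o(\ell)$, where $x$ equals $g_j^{-1/2}u'$ on the block $X_j$ and is zero elsewhere. Since $Nx=0$ and $\|x\|_2^2=\sum_j1/g_j$, we obtain

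$$
\|\Xi\|_2\sim\eta_n^*,\qquad \|N\Xi\|_2=o(\eta_n^*).
\tag{A.4}
$$

**The matrix $A$.** By (A.4) and the assumption on $\Gamma_n$, the matrix $C=(\Gamma_nI-\Xi^T\Xi)^{1/2}$ is positive definite for large $n$, and $C^{-1}\to0$. Extend $N$ by $k$ zero rows and columns, and set

$$
S=\begin{bmatrix}\Xi\\ C\end{bmatrix},\qquad
W_t=\begin{bmatrix}Y_t\\ C^{-1}\end{bmatrix},\qquad
G=SS^T-N.
$$

Then $S^TS=\Gamma_nI$ and $S^TW_t=M_t$. With $e_t$ now denoting a unit vector in $\mathbb R^n$, we have for $1\le t\le T$

$$
W_t^Te_t=0,\qquad W_t^TGe_t=M_t^T\xi_t-b_t=0,\qquad W_t^TGW_t=P_t\succ0,\qquad e_t^TGe_t\le0.
\tag{A.5}
$$

Let $x_1,\dots,x_k$ be an orthonormal basis of $\operatorname{range}W_0$. The space $\operatorname{range}W_t\oplus\operatorname{span}e_t$ contains $\operatorname{range}W_{t-1}$ with codimension one. Let $x_{k+t}$ be a unit vector in it orthogonal to $\operatorname{range}W_{t-1}$. Inductively, $x_1,\dots,x_{k+t}$ form an orthonormal basis of $\operatorname{range}W_t\oplus\operatorname{span}(e_1,\dots,e_t)$. Thus $X=[x_1,\dots,x_n]$ is orthogonal, and we define

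$$
A=(\tau I+G)^{1/2}X.
$$

Identify each right vector $v$ of $A$ with $Xv$. Under this identification, (A.5) says that step $k+t$ of the recursion deletes $e_t$ and retains $\operatorname{range}W_t$, with no tie. In particular, $\mathcal V_n$ is spanned by the last $k$ coordinate vectors.

**The errors.** By Weyl's inequalities, $k$ eigenvalues of $G$ lie in $[\Gamma_n-1,\Gamma_n]$ and the others lie in $[-1,0]$. The kernel and the range of $N$ both contain nonzero vectors orthogonal to $S$, so both $0$ and $-1$ are eigenvalues. This gives the stated singular values of $A$.

The numbers $(\hat\sigma_j^{(k)})^2-\tau$ are the eigenvalues of the pencil $(P_0,\,Y^TY+C^{-2})$. By (A.1) and (A.2) they tend to $g_j$. Hence $\eta\sim\eta_n^*$ and $\Gamma\sim\Gamma_n$.

The compressions of $G$ to the deleted and retained spaces are $\Xi\Xi^T-N$ and $\Gamma_nI-\Xi^T\Xi$. Therefore both $\mu^2-\tau$ and $\sigma_k^2-\hat\sigma_k^2$ lie in $[\|\Xi\|_2^2-1,\|\Xi\|_2^2]$, and both are asymptotic to $\eta^2$.

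Next put $S_0=S/\sqrt{\Gamma_n}$. The dominant eigenvectors satisfy $V\Lambda=SS^TV-NV$ with $\Lambda\succeq(\Gamma_n-1)I$. Projecting this equation orthogonally to $S_0$ gives $\|VV^T-S_0S_0^T\|_2\le1/(\Gamma_n-1)$. With (A.4), it follows that

$$
\sin\phi=\frac{\|\Xi\|_2}{\sqrt{\Gamma_n}}+O(\Gamma_n^{-1})\sim\frac\eta{\sqrt\Gamma},\qquad
\|NV\|_2\le\frac{\|N\Xi\|_2}{\sqrt{\Gamma_n}}+O(\Gamma_n^{-1})=o(\sin\phi).
$$

Finally, write a principal vector in $\mathcal V_n$ as $\hat v=\cos\phi\,v+\sin\phi\,w$, as in the proof of Theorem 5.1. Since $N\hat v=0$, we have $\|Nw\|_2\le\|NV\|_2/\sin\phi=o(1)$. Hence $\|Aw\|_2^2\ge\tau-o(1)$, while $\|Av\|_2\le\sigma_1\sim\sigma_k$.

The vector $A\hat v$ lies in the range of $Q$. Its components in and orthogonal to the range of $U$ are $\cos\phi\,Av$ and $\sin\phi\,Aw$. Therefore

$$
\tan\theta\ge\frac{\|Aw\|_2}{\|Av\|_2}\tan\phi\ge(1-o(1))\frac{\sigma_{k+1}}{\sigma_k}\tan\phi.
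$$

The reverse inequality is in (4.2), and the proof is complete. □
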